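# Learning Rates Can Make Decentralized SGDA Memorize: Lower Bounds for Smooth Convex-Concave Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Shen, Du and Tao bounded the generalization gap of decentralized stochastic gradient descent ascent (D-SGDA), allowing each player a separate learning rate schedule. We study how far such bounds can be improved for smooth convex-concave losses, with $m$ nodes, $n$ samples per node and $T$ rounds.

If both rates equal $1/t$, the gap is $O(\log T/(mn))$. If they are only non-increasing and of order $1/t$, we prove that the worst-case gap is $\widetilde\Theta(\min\{1,(T/m^2)^{1/3}/n\})$. For rates of orders $t^{-c}$ and $1/t$ with $1/2<c\le1$, the sharp exponent is $1/(1+2c)$. The lower bounds hold on every connected topology.

They come from a converse to the connection between stability and generalization: amplification in the scalar game $xy$ can be turned into memorization of training samples. The construction also gives the sharp exponent $a^2/(1+a^2)$ for single-node SGDA with rate $a/\sqrt t$, $a>1$. With a fixed rate $\eta$, it shows that the averaged output can have vanishing empirical risk and constant population risk once $\eta^2T$ is logarithmically large.

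## 1 Introduction

In decentralized minimax learning, $m$ nodes cooperate to solve
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\qquad F(x,y)=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim\mathcal D_i}f_i(x,y;\xi).$$
Node $i$ holds independent samples $\xi_{i1},\dots,\xi_{in}$ from $\mathcal D_i$. Training uses the empirical average $F_S$ over all $N=mn$ samples.

Zhu et al. [1] analyze D-SGDA with rate $\alpha_t$ for $x$ and rate $\beta_t$ for $y$. Their decaying rates have orders $t^{-c}$ and $1/t$. Their convex-concave bound is stated for arbitrary schedules. It consists of a term of order $\frac1n\sum_t\max\{\alpha_t,\beta_t\}$ and a term that is quadratic in the rates and does not vanish with $n$. For convex minimization, the analogous second term can be deleted and the first divided by $m$ [5]. One might expect the same here.

We show that this fails for two reasons. When the players lower their rates at different moments, the changes pump energy into the rotation of the game, as in the classical phenomenon of parametric resonance. When the rates are equal, discretization supplies the energy. In both cases the energy can be used to store individual samples.

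**Table 1.** Worst-case weak primal-dual generalization gap on a fixed network, up to logarithms and truncated at 1. Here $w$ is the smallest self-weight, so $w=1$ for one node.

| Learning rates | Output | Upper bound | Lower bound |
|---|---|---|---|
| Non-increasing, orders $t^{-c}$ and $1/t$ (Thm. 3) | last | $T^{1/(1+2c)}/n$ | $T^{1/(1+2c)}/n$ |
| Both $a/\sqrt t$, $a>1$ (Thm. 4) | last | $T^{a^2/(w+a^2)}/n$ | $T^{a^2/(1+a^2)}/n$ |
| Both a small constant $\eta$ (Thm. 5) | average | $\eta Te^{\eta^2T/(2w)}/n$ | constant, if $\eta^2T\gtrsim\log T$ and $T\gtrsim n\log n$ |

Our contributions are the following.

- *A converse connection.* A condition on a product of $2\times2$ matrices implies a generalization lower bound for smooth losses. A tensor-power encoding of the sample keeps the loss in our applications logarithmic, which is what yields exact exponents.
- *Sharp rates for two schedules.* Changing monotone schedules by constant factors changes the exponent of the gap. As a by-product, Theorem 4 of [1] is false for general schedules, and we give a valid replacement.
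- *Overfitting under smoothness.* On the unit ball, multiplying a near-optimal fixed rate by $O(\sqrt{\log n})$ can raise the population risk from $\widetilde O(n^{-1/2})$ to a constant.

## 2 Related Work

**Stability of minimax algorithms.** Lei et al. [2] prove stability bounds for smooth convex-concave SGDA that contain a factor $e^{\eta^2T/2}$. Zeng, Lei and Ying [3] work under the corresponding restriction $\eta^2T\le1$. The closest lower bound is due to Farnia and Ozdaglar [4, Remark 1], who show exponential growth of the gap of full-batch GDA on $x^\top(\xi-y)$. We use the same bilinear expansion. However, the data enter their loss linearly, so with bounded data and domain its gap never exceeds $O(N^{-1/2})$.

Le Bars et al. [5] remove the topology term for decentralized minimization, and we borrow their use of self-weights. The recent D-SGDA bounds of Wang et al. [6] retain a consensus term. Norms weighted by the learning rates are standard [7]. Shugart and Altschuler [8] use asymmetric, sometimes negative, schedules to make GDA converge. We know of no earlier generalization lower bound caused by the relative timing of two schedules.

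**Overfitting in stochastic convex optimization.** Losses that distinguish seen from unseen samples go back to [9, 10]. The strategy of steering a gradient method to such a point, and of encoding the sample in its iterates, comes from [11, 12, 13]; see also [14]. We follow this strategy. The trajectories in [11, 12, 13] are driven by nonsmooth losses, and [13] lists smooth multi-pass minimization as an open question. Our losses are smooth, and the expansion comes from the second player.

## 3 Problem Formulation

### 3.1 Basic Assumptions

The sets $\mathcal X,\mathcal Y$ are compact and convex and contain the origin. We write $z=(x,y)$.

**Assumption 1 (Regularity).** Each $f_i(\cdot;\xi)$ is convex-concave. Its gradient is 1-Lipschitz and has norm at most 1 on $\mathcal X\times\mathcal Y$.

**Assumption 2 (Bounded sample effect).** $|f_i(z;\xi)-f_i(z;\xi')|\le1$ for all $z,\xi,\xi'$.

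**Assumption 3 (Mixing matrix).** $W$ is nonnegative, symmetric and doubly stochastic, with $\lambda:=\|W-\frac1m\mathbf 1\mathbf 1^\top\|<1$ and $w:=\min_iW_{ii}>0$.

An *instance* consists of domains, losses and distributions satisfying Assumptions 1 and 2. Our lower bounds use the same loss and distribution at every node and do not need $w>0$.

**Remark 1 (Rescaling).** Replace $f(z)$ by $A^{-2}f(Az)$ and shrink the domain by $A$. This preserves smoothness, divides gradients and iterates by $A$, and divides all risks by $A^2$.

### 3.2 Decentralized Stochastic Gradient Descent Ascent

Let $g_i=(\nabla_xf_i,-\nabla_yf_i)$ and $D_t=\operatorname{diag}(\alpha_tI,\beta_tI)$, with positive rates. Starting from $z_i^0=0$, the algorithm of [1] draws independent uniform indices $j_t(i)\in[n]$ and sets
$$z_i^{t+1}=P_{\mathcal X\times\mathcal Y}\Big(\sum_lW_{il}z_l^t-D_t\,g_i(z_i^t;\xi_{i,j_t(i)})\Big).$$
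The outputs are $z^T=\frac1m\sum_iz_i^T$ and, for fixed rates, $z_{ave}=\frac1T\sum_{t<T}z^t$. We put
$$\eta_t=\max\{\alpha_t,\beta_t\},\qquad \tau_t=\sum_{t'<t}\alpha_{t'}.$$

### 3.3 Generalization Gap

**Definition 1.** The weak primal-dual population risk of a random output $z$ is
$$\Delta^w(z)=\sup_{y'}\mathbb EF(x,y')-\inf_{x'}\mathbb EF(x',y).$$
Expectations are over the data and the indices. The empirical risk $\Delta_S^w$ uses $F_S$ in place of $F$. The generalization gap is $\epsilon_{gen}=\Delta^w-\Delta_S^w$.

### 3.4 Algorithmic Stability

The argument stability $\epsilon_{sta}$ is the supremum of $\mathbb E\|z^T(S)-z^T(S')\|$ over datasets differing in at most one sample per node. It satisfies $\epsilon_{gen}(z^T)\le\sqrt2\,\epsilon_{sta}$ [1, Theorem 1a].

**Theorem 1 (Stability for two schedules).** Let
$$K_s=\sqrt{\eta_s\eta_{T-1}}\ \prod_{t=s}^{T-2}\max\Big\{\frac{\alpha_t}{\alpha_{t+1}},\frac{\beta_t}{\beta_{t+1}}\Big\}^{1/2}\exp\Big(\frac1{2w}\sum_{t=s+1}^{T-1}\eta_t^2\Big).$$
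Every instance satisfies
$$\epsilon_{sta}\le\frac2n\sum_{s<T}K_s,\qquad \epsilon_{gen}(z^T)\le\frac2n\sum_{s<T}\min\Big\{1,\frac{2K_s}m\Big\}.$$

The converse concerns the scalar game $\omega xy$ with $0<\omega<1$. Its transfer matrices are
$$M_{t,t'}=A_{t'-1}\cdots A_t,\qquad A_t=\begin{pmatrix}1&-\omega\alpha_t\\ \omega\beta_t&1\end{pmatrix}.$$

**Definition 2 (Timetable).** A timetable consists of rounds $1\le s<s_1<s_2$ and a level $\ell$ such that
$$\tau_{s_1}\ge\tau_s+2,\qquad \alpha_{s_2}\le\tfrac1{100},\qquad \tau_{s_2}+1\le\ell\le\tau_T-3.$$
We also require that $\alpha_t$ is non-increasing and $\beta_t\le2\alpha_t$. The *window* of the timetable is $I=\{t:|\tau_t-\ell|\le1\}$.

**Definition 3 (Amplification).** A timetable is $(\Gamma,\Lambda)$-amplifying, with $\Lambda\ge1$, if:

1. the entries $(M_{t+1,T})_{11}$ for $t\in I$ have a common sign and modulus at least $\Gamma$;
2. the first column of $M_{t+1,t'}$ has norm at most $\Lambda\Gamma$ whenever $t\in I$ and $t<t'\le T$.

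**Theorem 2 (Converse connection).** There is an absolute constant $c_0>0$ with the following property. Take a $(\Gamma,\Lambda)$-amplifying timetable with $s\le n$ and $s_1\le\Lambda s$. Put $J=\lceil6\Lambda+\log_2(8ms_1)\rceil$, and suppose that $\kappa>0$ satisfies

- (a) $\kappa\le\min\{c_0\Lambda^{-3},\ (1-\omega)/4,\ (100J\sum_{t<s_1}\alpha_t^2)^{-1/2}\}$;
- (b) $\sqrt m\,\lambda^{s_2-s_1}e^{2\tau_T}\le\kappa$;
- (c) $\kappa^2\Gamma\alpha_s\ge m$.

Then some instance of radius $O(\tau_T)$ has $\epsilon_{gen}(z^T)\ge c_0\Lambda^{-2}\kappa\,s/n$.

**Remark 2.** Condition (c) is the essential one. A sample drawn in round $s$ can move the network average by about $\alpha_s/m$. If the scalar game amplifies this to order one, the samples from the first $s$ rounds can be memorized. Theorems 1 and 2 are proved in Appendix B.

## 4 Theoretical Results on D-SGDA

The proofs for the three cases are in Appendices C, D and E.

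### 4.1 Results on Two Decaying Learning Rates

Fix $c\in(1/2,1]$. A pair of schedules has *order $(c,1)$* if both are non-increasing, $\alpha_t\asymp(t+1)^{-c}$ and $\beta_t\asymp(t+1)^{-1}$.

**Theorem 3 (Sharp generalization gap).** Let $T\ge2$ and $U=\min\{1,\frac1n(T/m^2)^{1/(1+2c)}\}$.

a. For every pair of order $(c,1)$ and every instance, $\epsilon_{gen}(z^T)=O(U)$. If the schedules are constant multiples of $(t+1)^{-c}$ and $(t+1)^{-1}$, the gap is $O(T^{1-c}\log T/N)$. The constants depend on $w$ and on the pair.

b. There is a pair of order $(c,1)$, depending only on $c$, with the following property. For every $W$, every power of four $T\ge T_0(c,W)$ and every $n$, some instance has
$$\epsilon_{gen}(z^T)=\Omega_c\big(U/\log^{3/2}T\big).$$

**Remark 3.** **(i) Bound analysis.** Since $1/(1+2c)>1-c$, the decay orders do not determine the exponent of the gap. The bad pair is a step decay in which the players take turns lowering their rates. For $c=1$, Remark 1 places the instance in the unit ball at a further cost of $\log^2T$.

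**(ii) Comparison with [1].** In the proof of part b, take $c=1$ and $n=\lfloor t_*/(4\Lambda)\rfloor=\widetilde\Theta(T^{1/3})$. Lower both rates before round $n$ to their values at round $n$. The verification of Theorem 2 is unaffected, so the gap is $\Omega(1/\sqrt{\log n})$. Theorem 4 of [1] would give $O(\log n/((1-\lambda)n))$, and so cannot hold. Its proof treats a descent-ascent step as nonexpansive. On $xy$, that step has norm at least $1+|\alpha_t-\beta_t|/2$.

**(iii) Topology influence.** The spectral gap affects only $T_0$. When $w$ is bounded below, as for lazy matrices, the dependence on $m$ is also sharp.

### 4.2 Results on a Common Decaying Learning Rate

**Theorem 4.** Let $\alpha_t=\beta_t=a/\sqrt{t+1}$ with $a>1$, and let
$$U(\gamma)=\min\Big\{1,\frac1n\big(T^\gamma/m^2\big)^{1/(1+\gamma)}\Big\}.$$
Every instance has $\epsilon_{gen}(z^T)=O_{a,w}(U(a^2/w))$. For every $W$, every $T\ge T_0(a,W)$ and every $n$, some instance has $\epsilon_{gen}(z^T)=\Omega_a(U(a^2)/\log^3T)$.

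**Remark 4.** For one node, the worst-case gap is therefore $\widetilde\Theta(\min\{1,T^{a^2/(1+a^2)}/n\})$. For $a\le1$, Theorem 1 gives $O(\sqrt T\log T/n)$. The constant in this standard schedule thus has a critical value, $a=1$, above which it enters the exponent.

### 4.3 Results on a Fixed Learning Rate

**Theorem 5 (Population risk).** Let $\alpha_t=\beta_t=\eta$.

a. Every instance in the unit ball satisfies
$$\Delta_S^w(z_{ave})\le\frac1{2\eta T}+\frac{5\eta}{1-\lambda},\qquad \epsilon_{gen}(z_{ave})\le\frac{4\eta T}N\,e^{\eta^2T/(2w)}.$$

b. There are absolute constants $C,c_1>0$ such that, whenever
$$\eta\le(1-\lambda)/C,\qquad T\ge Cn\log(8N),\qquad \eta^2T\ge C\log(mT),$$
some instance in the unit ball has $\Delta^w(z_{ave})\ge c_1$.

**Remark 5.** Take one node and $T=\lceil Cn\log(8n)\rceil$. The rate $T^{-1/2}$ gives population risk $\widetilde O(n^{-1/2})$. The rate $\sqrt{C\log T/T}$ still gives empirical risk $\widetilde O(n^{-1/2})$, but its population risk can be constant. Hence the exponential factor in [2] cannot be replaced by any polynomial in $\eta^2T$, even with averaging and a bounded domain. Likewise, the quadratic term in [1] cannot be deleted, even on the complete graph.

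## 5 Conclusion

For smooth convex-concave losses, amplification along the trajectory can produce memorization. This determines the worst-case gap of D-SGDA for two decaying schedules. For a fixed rate, it locates the onset of overfitting at logarithmic values of $\eta^2T$.

**Limitations.** The instances have very large dimension and depend on $T$, $n$ and the schedule. In Theorem 4, and in Theorem 3 with $c<1$, four scalar coordinates have range polynomial in $T$, although Assumptions 1 and 2 hold uniformly. The exponents in Theorem 4 match only for $w=1$.

# Appendix

## A Notation and Important Lemmas

All the lower bounds share one construction, which has four steps.

1. It *records* the early samples in a unit vector $b$.
2. It *encodes* $b$ as a small multiple of $b^{\otimes k}$, the feature vector of the polynomial kernel.
3. A bilinear term *amplifies* that multiple.
4. A *test term* penalizes values that were not recorded.

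Let $H(r)$ equal $0$ for $r\le0$, $r^2/2$ on $[0,1]$, and $r-1/2$ for $r\ge1$. For a nonempty closed convex set $\mathcal C$, put $H_{\mathcal C}=H(\operatorname{dist}(\cdot,\mathcal C))$. This is the Moreau envelope of the distance, so it is convex, 1-Lipschitz and 1-smooth. Its gradient is $x-P_{\mathcal C}x$ wherever the distance is at most 1.

**The core loss.** Fix a timetable and parameters
$$\kappa\le\tfrac1{100},\qquad k\in\mathbb N,\quad k\ge100,\qquad 1\le R\le0.4\sqrt k,\qquad \sigma\in\{0,\omega\}.$$
Samples are uniform on $[d]$, and $e_0,\dots,e_d$ is the standard basis of $\mathbb R^{d+1}$. Set $\ell_0=(1+\kappa)\tau_s+2$.

The variables are $x=(\theta_0,\theta_1,\theta_2,v,p,u)$ and $y=q$, on the following product domain:

- the clocks satisfy $\theta_0\in[0,\ell_0]$, $\theta_1\in[0,\ell]$ and $\theta_2\in[0,\tau_T+1]$;
- $v\in\mathbb R^{d+1}$ satisfies $v_0\in[-1,0]$, $v_\xi\ge0$ for $\xi\in[d]$, and $\sum_{\xi\in[d]}v_\xi^2\le1/100$;
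- $p,q,u$ each lie in the ball of radius $R$ in $(\mathbb R^{d+1})^{\otimes k}$.

Note that $\|e_0+v\|\le\sqrt{1.01}<1.005$. Let $\mathcal C$ be the convex set of all $x$ in the ambient space such that
$$\langle e_0+v,b'\rangle-k^{-1/2}\langle p,b'^{\otimes k}\rangle+2\theta_1-\theta_2-\ell-\tfrac12\le0\quad\text{for every unit vector }b'.\tag{1}$$
Define
$$f^{core}=-\theta_0-\theta_1-\theta_2+\underbrace{\kappa H(\ell_0-\theta_0-v_\xi)}_{\text{recording}}+\kappa H_{\mathcal C}(x)+\omega\langle p,q\rangle+\frac\sigma2\big\|(p/2-u)_+\big\|^2,$$
where the positive part is taken coordinatewise. This loss is convex-concave and $(\omega+3\kappa+5\sigma/4)$-smooth. The last term is used only for Theorem 5.

Let $Q_\xi$ be the orthogonal projection onto the tensor coordinates whose index tuple does not contain $\xi$. For a unit vector $b$,
$$\|Q_\xi b^{\otimes k}\|^2=(1-b_\xi^2)^k.\tag{2}$$

**Lemma 1 (Recording).** Run D-SGDA on $f^{core}$, and let $\bar v$ be the network average of $v$ at round $s_2$.

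a. Up to round $s_2$, every node has $\theta_1=\theta_2=\tau_t$, $v_0=0$ and $p=q=u=0$.

b. From round $s_1$ on, every node has $\theta_0=\ell_0$, so the recording term and its gradient vanish.

c. At round $s_2$, every local $v$ is within $\sqrt m\lambda^{s_2-s_1}$ of $\bar v$. The vector $\bar v$ is supported on values drawn before round $s_1$.

d. If the projection never changes $v$, then $\bar v_\xi\ge\kappa\alpha_s/m$ for each value $\xi$ drawn before round $s$.

*Proof.* In the state described in part a, with $\tau_t\le\ell-1$, the left side of (1) is at most $1.005-1.5<0$. Thus $\nabla H_{\mathcal C}=0$, and part a follows by induction.

For $t<s$, induction gives $\theta_0=(1+\kappa)\tau_t$, because the argument of $H$ is at least $1.9$ and so $H'=1$. Each draw in these rounds adds $\kappa\alpha_te_\xi$ to the local $v$. Later draws add nonnegative vectors, and gossip preserves the average. This proves part d.

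From round $s$ on, the smallest local $\theta_0$ increases by at least $\alpha_t$ per round until it equals $\ell_0$. This proves part b. Between rounds $s_1$ and $s_2$, the vector $v$ undergoes pure gossip, which gives part c. ∎

Put $b=(e_0+\bar v)/\|e_0+\bar v\|$, which has nonnegative entries. The *reference run* $\tilde z^t$, $t\ge s_2$, is single-node descent ascent on the sample-independent terms of the loss, started at $z^{s_2}$.

**Lemma 2 (Encoding).** In the reference run, $p=\rho_tb^{\otimes k}$, $q=\zeta_tb^{\otimes k}$ and $u=\mu_tb^{\otimes k}$. The scalars start at zero and satisfy
$$\begin{aligned}\rho_{t+1}&=\big[\rho_t-\omega\alpha_t\zeta_t-\tfrac12(\mu_{t+1}-\mu_t)+\psi_t/\sqrt k\big],\\ \zeta_{t+1}&=\big[\zeta_t+\omega\beta_t\rho_t\big],\\ \mu_{t+1}&=\mu_t+\sigma\alpha_t(\rho_t/2-\mu_t)_+,\end{aligned}\tag{3}$$
where brackets denote clipping to $[-R,R]$. The numbers $\psi_t\ge0$ vanish outside $I$, and $\kappa/100\le\sum_t\psi_t\le\kappa/4$.

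*Proof.* Write $\Psi_t=\sum_{t'<t}\psi_{t'}$. We prove (3) by induction, together with $\psi_t\le\kappa\alpha_t/10$ and
$$e_0+v=r_tb,\qquad r_t=\|e_0+\bar v\|-\Psi_t,\qquad \theta_2=\tau_t+\Psi_t,\qquad 0\le\min\{\tau_t,\ell\}-\theta_1\le2\Psi_t.$$
Since $\sum_{t\in I}\alpha_t\le2.01$, these relations give $\Psi_t\le0.201\kappa$ and
$$-|\tau_t-\ell|-5\Psi_t\le2\theta_1-\theta_2-\ell\le-|\tau_t-\ell|.$$
The bilinear term and the last term of $f^{core}$ act as stated in (3), because $b^{\otimes k}$ has nonnegative entries. Also $0\le\mu_t\le R/2$, so $u$ is never clipped. It remains to compute $\nabla H_{\mathcal C}$.

If $t\notin I$, the left side of (1) is at most $1.005+0.4-1.5<0$. The gradient vanishes, and we set $\psi_t=0$.

Now let $t\in I$. The term $-\frac12(\mu_{t+1}-\mu_t)$ only moves $\rho_t$ towards zero. One round therefore multiplies $\|(\rho,\zeta)\|$ by at most $1+2\alpha_t$ and adds at most $\psi_t/\sqrt k$. Hence
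$$\sqrt k\,|\rho_t|\le e^{4.02}\Psi_t\le0.12.$$

Let $\chi$ be the left side of (1) at $b'=b$, so that $\chi\le0.6$. In the variables $(v,p,\theta_1,\theta_2)$, that constraint has normal $\nu=(b,-k^{-1/2}b^{\otimes k},2,-1)$. The projection of $x$ onto this one half-space is
$$x'=x-\delta\nu,\qquad \delta=\chi_+/(6+1/k)\le0.1.$$
At $x'$ the coefficients are $r'=r_t-\delta\ge0.8$ and $\rho'=\rho_t+\delta/\sqrt k$, so $\sqrt k|\rho'|\le0.22$.

The function $\phi\mapsto r'\phi-\rho'\phi^k/\sqrt k$ is therefore increasing on $[-1,1]$. Taking $\phi=\langle b,b'\rangle$ shows that, at $x'$, the left side of (1) is largest for $b'=b$. Thus $x'\in\mathcal C$. The half-space contains $\mathcal C$, so $x'=P_{\mathcal C}x$. Since $\|\delta\nu\|\le1$, we get $\nabla H_{\mathcal C}=\delta\nu$.

Setting $\psi_t=\kappa\alpha_t\delta$ completes the induction, since shrinking $r_t$ keeps $v$ in its domain.

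Finally, if $|\tau_t-\ell|\le1/4$, then $\chi\ge1/4-6\Psi_t-0.12/k\ge0.2$, so $\delta\ge0.03$. The rates of these rounds sum to at least $0.49$. Hence $\sum_t\psi_t\ge\kappa/100$. ∎

**Comparison with the true run.** We will add a test term $h(x;\xi)$ whose gradient vanishes up to round $s_2$, so that Lemma 1 still applies. The sample-independent terms will be 1-smooth. Let $E_t=\max_i\|z_i^t-\tilde z^t\|$. Nonexpansiveness of the projection gives
$$E_{s_2}\le\sqrt m\lambda^{s_2-s_1},\qquad E_{t+1}\le(1+2\alpha_t)E_t+\alpha_t\max_i\|\nabla h(x_i^t;\xi_{i,j_t(i)})\|.\tag{4}$$

## B Proof of the Connections

### B.1 Proof of Theorem 1

Let $\|z\|_t^2=\|x\|^2/\alpha_t+\|y\|^2/\beta_t$. The projection acts on the two blocks separately, so it is nonexpansive in this norm.

Couple two runs through their indices. At round $t$, let $\delta_i$ be the difference of their states at node $i$. Let $G_i$ be the corresponding difference of $g_i$ on a common sample. Convexity-concavity gives $\langle\delta_i,G_i\rangle\ge0$. Smoothness gives $\|D_tG_i\|_t^2\le\eta_t\|\delta_i\|^2\le\eta_t^2\|\delta_i\|_t^2$. Therefore
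$$\|W_{ii}\delta_i-D_tG_i\|_t\le\sqrt{W_{ii}^2+\eta_t^2}\,\|\delta_i\|_t\le\Big(W_{ii}+\frac{\eta_t^2}{2w}\Big)\|\delta_i\|_t.$$

The columns of $W$ sum to one, so a round multiplies $\sum_i\|\delta_i\|_t$ by at most $1+\eta_t^2/(2w)$. Each draw of a replaced sample adds at most $2\sqrt{\eta_t}$. Passing to the norm $\|\cdot\|_{t+1}$ costs a factor $\max\{\alpha_t/\alpha_{t+1},\beta_t/\beta_{t+1}\}^{1/2}$. At the end we use $\|\cdot\|\le\sqrt{\eta_{T-1}}\|\cdot\|_{T-1}$. If $B_s$ nodes draw a replaced sample in round $s$, we obtain
$$\|z^T(S)-z^T(S')\|\le\frac2m\sum_sK_sB_s.\tag{5}$$
The stability bound follows from $\mathbb EB_s\le m/n$.

For the gap, fix $y'$ and let $S'$ replace only $\xi_{ij}$, by an independent copy $\xi'$. The function $\varphi(x)=f_i(x,y';\xi')-f_i(x,y';\xi_{ij})$ is 2-Lipschitz and bounded by 1. Exchanging the two samples gives
$$\mathbb E\varphi(x^T(S))=\tfrac12\mathbb E\big[\varphi(x^T(S))-\varphi(x^T(S'))\big]\le\mathbb E\min\{1,\|z^T(S)-z^T(S')\|\}.$$
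Now each $B_s$ is Bernoulli with mean $1/n$. By (5), the right side is at most $\frac1n\sum_s\min\{1,2K_s/m\}$. Averaging over $(i,j)$ bounds $\mathbb E[(F-F_S)(x^T,y')]$. The other player is handled in the same way. ∎

### B.2 Proof of Theorem 2

**The instance.** Take
$$\sigma=0,\qquad R=1,\qquad d=\lceil8N^2/\kappa\rceil,\qquad k=\lceil\kappa\Lambda\Gamma\rceil^2.$$
Conditions (a) and (c) give $\kappa\Gamma\ge m/(\kappa\alpha_s)\ge10$, so $k\ge100$. Add a clock $\theta_3\in[0,\tau_T]$ and set
$$f=f^{core}-\theta_3+h(x;\xi),\qquad h=\kappa H_{\mathcal C_\xi},\qquad \mathcal C_\xi=\{x:\|Q_\xi p\|+\theta_3\le\tau_T\}.$$

This loss is 1-smooth because $\omega+4\kappa\le1$. Its gradient has norm at most 4. Changing $\xi$ changes it by at most $3\kappa$, since $h$ is independent of $\xi$ at $p=0$. Rescaling by $A=4$ gives an instance, so it suffices to analyze $f$.

The sample-dependent terms do not involve $y$, and the recording term vanishes at $x^T$. With $\xi'$ a fresh sample, it follows that
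$$N\epsilon_{gen}(z^T)=\sum_{i,j}\mathbb EX_{ij},\qquad X_{ij}=h(x^T;\xi')-h(x^T;\xi_{ij}).\tag{6}$$

**The final iterate.** Until clipping occurs, the solution of (3) is
$$(\rho_{t'},\zeta_{t'})^\top=k^{-1/2}\sum_{t<t'}\psi_t\,M_{t+1,t'}(1,0)^\top.$$
By Definition 3 its norm is at most $1/4$, so clipping never occurs. The same definition gives
$$|\rho_T|\ge\frac{\kappa\Gamma}{100\sqrt k}\ge\frac1{200\Lambda}.$$

Every node has $\theta_3\le\tau_t$, because $h$ is nondecreasing in $\theta_3$. Hence $\nabla h=0$ except in the *final rounds*, those with $\tau_t>\tau_T-1$. Their rates $\alpha_t$ sum to at most 1. By (4) and condition (b), $E_T\le\kappa+e^2\kappa\le9\kappa$.

The reference run ends with $\theta_3=\tau_T$, where the distance to $\mathcal C_\xi$ is $\|Q_\xi p\|/\sqrt2$. Using (2), for every $\xi$,
$$\Big|h(x^T;\xi)-\frac\kappa4\rho_T^2(1-b_\xi^2)^k\Big|\le9\kappa^2.$$
A fresh sample has $b_{\xi'}=0$ with probability at least $1-\kappa$. Therefore, for every realization of the run,
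$$\mathbb E_{\xi'}X_{ij}\ge\frac\kappa4\rho_T^2\big(1-(1-b_{\xi_{ij}}^2)^k\big)-19\kappa^2.\tag{7}$$

**Pairs drawn before round $s_1$.** There are at most $\Lambda ms$ such pairs $(i,j)$. Let $\mathcal G$ be the event that all $N$ training values are distinct and no pair is drawn more than $J$ times before round $s_1$. Since $s_1\le\Lambda n$,
$$\mathbb P(\mathcal G^c)\le\frac{N^2}d+ms_1\binom{s_1}Jn^{-J}\le\frac18+ms_1\Big(\frac{e\Lambda}J\Big)^J\le\frac14.$$

Without projection, the vector $v$ at node $i$ and round $t$ is a sum with one term per draw before round $s_1$. The draw of $\xi$ by node $l$ in round $t'<t$ contributes a multiple of $e_\xi$ with coefficient in $[0,\kappa\alpha_{t'}(W^{t-1-t'})_{il}]$. On $\mathcal G$, each coordinate receives at most $J$ terms. Cauchy–Schwarz and condition (a) give
$$\|v\|^2\le J\kappa^2\sum_{t'<s_1}\alpha_{t'}^2\le\frac1{100}.$$
So on $\mathcal G$ the projection never changes $v$.

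By Lemma 1d and condition (c), each value drawn before round $s$ then has $kb_\xi^2\ge1/1.01$. For such a pair, the first term in (7) is at least $\kappa/(8(200\Lambda)^2)$. For all other pairs, and outside $\mathcal G$, that term is nonnegative.

The number of pairs drawn before round $s$ is at most $ms$. Its mean is at least $ms/2$, because $s\le n$. Its expectation restricted to $\mathcal G$ is thus at least $ms/4$.

**The remaining pairs.** Let $\mathcal U_{ij}$ be the event that $(i,j)$ is not drawn before round $s_1$. It depends only on the indices. Let $S'$ replace $\xi_{ij}$ by $\xi'$. Exchanging these samples gives
$$\big|\mathbb E[X_{ij}\mathbf 1_{\mathcal U_{ij}}]\big|\le\kappa\,\mathbb E\big[\|x^T(S)-x^T(S')\|\mathbf 1_{\mathcal U_{ij}}\big].$$
On $\mathcal U_{ij}$ the two runs agree until the final rounds, by Lemma 1b. Each final round multiplies their mean distance over the nodes by at most $1+2\alpha_t$. It adds at most $2\kappa\alpha_t/m$ if $(i,j)$ is drawn. The right side is therefore at most $2e^2\kappa^2/N$.

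Combining these estimates in (6),
$$N\epsilon_{gen}(z^T)\ge\frac{\kappa ms}{32(200\Lambda)^2}-19\kappa^2\Lambda ms-15\kappa^2.$$
Since $\kappa\le c_0\Lambda^{-3}$, the theorem follows for small enough $c_0$. ∎

## C Proof for Two Decaying Learning Rates

### C.1 Proof of Theorem 3a

For non-increasing rates, the maximum of the two ratios in $K_s$ is at most their product. Also $\sum_t\eta_t^2<\infty$. Telescoping gives $K_s=O(\sqrt T\,(s+1)^{-c-1/2})$.

For $A>0$ and $\gamma>1$, comparison with an integral gives
$$\sum_{s\ge1}\min\{1,As^{-\gamma}\}\le\frac\gamma{\gamma-1}A^{1/\gamma}.\tag{8}$$
Theorem 1, together with the trivial bound $\epsilon_{gen}\le2$, now gives $O(U)$.

For exact powers, the maximum is always the ratio for $\beta$. Then $K_s=O(T^{(1-c)/2}(s+1)^{-(1+c)/2})$, whose sum is $O(T^{1-c}\log T)$. ∎

### C.2 Proof of Theorem 3b

**The schedules.** Let $\omega=1/2$. Stage $j$ consists of the rounds in $[2^j,2^{j+1})$. Define the target rates
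$$\alpha_j^*=\pi4^{-c\lfloor j/2\rfloor},\qquad \beta_j^*=\pi4^{-\lceil j/2\rceil}.$$
Let $o_j$ be the largest odd integer not exceeding $2^{(1-c)\lfloor j/2\rfloor}$, and put $\phi_j=\pi o_j/2^{j+1}$. Then
$$\frac{2\phi_j}{\sqrt{\alpha_j^*\beta_j^*}}=\frac{o_j}{2^{(1-c)\lfloor j/2\rfloor}}.$$
The right side equals 1 if $c=1$ and tends to 1 geometrically otherwise. Since $\phi_j\to0$ geometrically, $4\tan^2\phi_j/(\alpha_j^*\beta_j^*)$ also tends to 1 geometrically.

In stage $j$ we use constant rates $\bar\alpha_j,\bar\beta_j$ with $\bar\alpha_j\bar\beta_j=4\tan^2\phi_j$. Start at a large even $j_0$ with $\bar\alpha_{j_0}=\alpha^*_{j_0}$. On entering an odd stage, keep $\bar\alpha$ unchanged. On entering an even stage, keep $\bar\beta$ unchanged. Before stage $j_0$, use the rates of that stage.

The targets obey the same alternation, and the relative errors are summable. For large $j_0$, all rates from stage $j_0$ on are therefore within 1% of their targets. The pair has order $(c,1)$ and satisfies $\beta_t\le2\alpha_t$.

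**Amplification.** In stage $j$, the matrix $A_t$ multiplies the complex number $\rho/\sqrt{\bar\alpha_j}+\mathrm i\zeta/\sqrt{\bar\beta_j}$ by $1+\mathrm i\tan\phi_j$. The whole stage rotates it by $o_j\pi/2$ and does not decrease its modulus. Each stage thus exchanges the two axes.

It follows that stages $2j$ and $2j+1$ together form a diagonal matrix. Its first entry has modulus at least
$$\sqrt{\bar\beta_{2j}/\bar\alpha_{2j}}\,\sqrt{\bar\alpha_{2j+1}/\bar\beta_{2j+1}}=\sqrt{\bar\beta_{2j}/\bar\beta_{2j+2}}.$$
Let $t_*$ be a power of four with $2^{j_0}<t_*<T$. Then $M_{t_*,T}$ is diagonal, and its first entry has modulus at least $\frac12\sqrt{T/t_*}$.

Take $s_2=t_*/2$ and $\ell=\tau_{t_*}-2$. The stage $[t_*/2,t_*)$ is odd. In it, the rates $\alpha_t$ sum to more than 6, and $\sqrt{\beta_t/\alpha_t}\le0.51$. So this stage contains $I$. For $t\in I$, the rotation from round $t+1$ to round $t_*$ is at most $\frac12\cdot0.51\cdot3<1$. Hence $(M_{t+1,t_*})_{11}\ge1/2$, and the first requirement of Definition 3 holds with
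$$\Gamma=\tfrac14\sqrt{T/t_*}.$$

The weighted-norm estimate of Appendix B.1, applied to the scalar game on one node, bounds the first column of $M_{t+1,t'}$ by $O_c(\sqrt{\beta_t/\beta_{t'}})=O_c(\Gamma)$. The second requirement therefore holds for an integer $\Lambda=\Lambda(c)$. Since $\alpha_t\gtrsim1/(t+1)$, we may enlarge $\Lambda$ so that $\tau_{\Lambda s}\ge\tau_s+2$ for all $s\ge1$.

**Parameters.** Let $\kappa=\varepsilon/\sqrt{\log T}$ for a small $\varepsilon=\varepsilon(c)$. Let $t_*$ be the largest power of four with
$$t_*^{c+1/2}\le\varepsilon\kappa^2\sqrt T/m.$$
Put $s=\min\{n,\lfloor t_*/(4\Lambda)\rfloor\}$ and $s_1=\Lambda s$. For $T\ge T_0(c,W)$, this is a timetable, and the conditions of Theorem 2 hold:

- Condition (a) holds because $J=O_c(\log T)$ and $\sum_t\alpha_t^2<\infty$.
- Condition (b) holds because $s_2-s_1\ge t_*/4=\widetilde\Theta(T^{1/(1+2c)})$, whereas $\tau_T=O(T^{1-c}\log T)$.
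- Condition (c) follows from $\alpha_s\ge\alpha_{t_*}\ge3t_*^{-c}$.

Theorem 2 gives a gap of $\Omega_c(\kappa s/n)=\Omega_c(U/\log^{3/2}T)$. ∎

## D Proof for a Common Decaying Learning Rate

*Proof of Theorem 4.* We have $K_s\le a(s+1)^{-1/2}(T/(s+1))^{a^2/(2w)}$. The upper bound follows from Theorem 1 and (8).

For the lower bound, let $\omega=1-1/\log T$ and $\kappa=\varepsilon/\log T$, with a small $\varepsilon=\varepsilon(a)$. Let $t_*$ be the largest integer with
$$t_*^{(1+a^2)/2}\le\varepsilon\kappa^2T^{a^2/2}/m.$$
Because $a>1$, we have $\sqrt T=o(t_*)$. Also $t_*=o(T)$.

The matrix $A_t$ multiplies $\rho+\mathrm i\zeta$ by $1+\mathrm i\omega\eta_t$. For $1\le t\le t'\le T$, the matrix $M_{t,t'}$ is thus a rotation times a scalar of order
$$(t'/t)^{a^2\omega^2/2}\asymp_a(t'/t)^{a^2/2}.$$
For large $T$, we can choose $t_\circ\in[2t_*,3t_*]$ so that the angle of $M_{t_\circ,T}$ is within $0.01$ of a multiple of $2\pi$. Set $\ell=\tau_{t_\circ}$, so that $I\subset[t_*,4t_*]$. For $t\in I$, the angle of $M_{t+1,T}$ is within $1.02$ of that multiple, and its cosine exceeds $1/2$. Definition 3 therefore holds with $\Gamma\asymp_a(T/t_*)^{a^2/2}$ and an integer $\Lambda=\Lambda(a)$, which we enlarge as in Appendix C.2.

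Take $s_2=t_*$, $s=\min\{n,\lfloor t_*/(2\Lambda)\rfloor\}$ and $s_1=\Lambda s$. Condition (a) holds because $J\sum_{t<s_1}\alpha_t^2=O_a(\log^2T)$. Condition (b) holds because $\tau_T=o(t_*)$. Condition (c) holds by the choice of $t_*$. Theorem 2 gives a gap of $\Omega_a(\kappa s/n)=\Omega_a(U(a^2)/\log^3T)$. ∎

## E Proof for a Fixed Learning Rate

### E.1 Proof of Theorem 5a

For every horizon up to $T$, we have $K_s\le\eta e^{\eta^2T/(2w)}$. Thus (5) holds for $z_{ave}$ with this value of $K_s$, and the bound on the gap follows as in Appendix B.1.

The empirical bound is a standard regret argument. Put $\hat z_i^t=\sum_lW_{il}z_l^t$. Since $\|z_i^{t+1}-\hat z_i^t\|\le\eta$, the root mean square over nodes of $\|z_i^t-z^t\|$ is at most $\eta/(1-\lambda)$. That of $\|\hat z_i^t-z_i^t\|$ is at most twice this.

Fix $z'=(x',y')$ and write $g_i^t$ for the sampled operator. Expanding $\|\hat z_i^t-\eta g_i^t-z'\|^2$ and telescoping gives
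$$\frac1{mT}\sum_{i,t}\langle g_i^t,z_i^t-z'\rangle\le\frac1{2\eta T}+\frac\eta2+\frac{2\eta}{1-\lambda}.$$
By convexity-concavity and the Lipschitz bound, the expectation of the left side is at least
$$\mathbb E[F_S(x_{ave},y')-F_S(x',y_{ave})]-\frac{2\eta}{1-\lambda}.$$
Taking the supremum over $z'$ finishes the proof. ∎

### E.2 Proof of Theorem 5b

**The instance.** Throughout, $C$ is sufficiently large. Take
$$R=\eta T,\qquad \omega=\sigma=\tfrac1{25},\qquad \kappa=\frac1{100R},\qquad k=(1000mT)^2,\qquad d=2N.$$
The hypotheses give $R\ge C^2\log(mT)$. Use the timetable
$$s=\lceil n\log(8N)\rceil,\qquad s_1=s+\lceil2/\eta\rceil,\qquad s_2=s_1+\lceil T/8\rceil,\qquad \ell=\tau_{s_2}+1.$$
The first round $t_0$ after its window satisfies $t_0\le T/4$. The loss is
$$f=f^{core}+h,\qquad h(x;\xi)=\frac\omega2\big(\|Q_\xi u\|-R/1000\big)_+^2.$$
It is convex-concave and 1-smooth. Its gradients and domain have size $O(R)$, and its sample effect is $O(R^2)$. By Remark 1, it suffices to prove $\Delta^w(z_{ave})=\Omega(R^2)$.

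**Training does not activate the test term.** With probability at least $7/8$, every pair $(i,j)$ is drawn before round $s$. We work on this event.

Up to round $s_2$, each local $v$ has $\ell_1$ norm at most $\kappa R=1/100$, so the projection does not change it. Lemma 1d gives $kb_\xi^2\ge99$ for every training value $\xi$. By (2), the reference run satisfies $\|Q_\xi u\|\le Re^{-49}$ for these values.

Thus $\nabla h$ vanishes at every node, on every training sample, as long as $E_t\le1$. Induction with (4) gives
$$E_t\le\sqrt m\,\lambda^{T/8}e^{2R}\le\sqrt m\,e^{(2-C/8)R}\le1\qquad(s_2\le t\le T).$$

**The reference run stores the encoding.** Put $Z_t=\rho_t+\mathrm i\zeta_t$. Until clipping occurs, (3) reads
$$Z_{t+1}=(1+\mathrm i\eta\omega)Z_t-\tfrac12(\mu_{t+1}-\mu_t)+\psi_t/\sqrt k.\tag{9}$$
We also have
$$\mu_t\le\mu_{t+1}\le\max\{\mu_t,\rho_t/2\},\qquad |Z_{t+1}|\le(1+\eta\omega)|Z_t|+\psi_t/\sqrt k.$$

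*Step 1: the seed.* Let $\varepsilon=\sum_t\psi_t/\sqrt k\ge10^{-7}/(mT^2)$. Up to round $t_0$, we have $|Z_t|\le1.1\varepsilon$ and $\mu_t\le0.55\varepsilon$. Summing the real part of (9) gives
$$\rho_{t_0}\ge(1-2.01\cdot1.1\,\omega-0.275)\,\varepsilon\ge\varepsilon/2.$$

*Step 2: growth.* For $t\ge t_0$, put $\Phi_t=|Z_t|+\frac12(\mu_t-\mu_{t_0})$. Until $|Z_t|$ reaches $R/4$, there is no clipping, and
$$\Phi_{t+1}\ge\Phi_t+\eta^2\omega^2|Z_t|/3.$$
In particular, $\Phi_t\ge|Z_{t'}|$ for $t_0\le t'\le t$. Hence $\mu_t-\mu_{t_0}\le\Phi_t/2$, and so $|Z_t|\ge\frac34\Phi_t$. This gives $\Phi_{t+1}\ge(1+\eta^2\omega^2/4)\Phi_t$. Within $O(\eta^{-2}\log(mT))\le T/8$ rounds, we reach a round $t_1$ with $R/4\le|Z_{t_1}|\le R/3$.

*Step 3: storage.* Let $t_2=t_1+\lceil7/(\eta\omega)\rceil\le T/2$, and suppose that $\mu_{t_2}<R/100$. For $t_1\le t\le t_2$, we have $|1+\mathrm i\eta\omega|^{t-t_1}\le2$. By (9), $Z_t$ stays within $R/100$ of $(1+\mathrm i\eta\omega)^{t-t_1}Z_{t_1}$, and no clipping occurs.

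The latter point makes a full turn. Its argument lies in $[-\pi/3,\pi/3]$ in at least $1/(\eta\omega)$ rounds before $t_2$. In each of those rounds,
$$\mu_{t+1}-\mu_t\ge\eta\omega\Big(\frac R{16}-\frac R{200}-\frac R{100}\Big).$$
These increments sum to more than $R/100$, a contradiction. Hence $\mu_t\ge R/100$ for all $t\ge T/2$.

**Population risk.** The $u$-component of $z_{ave}$ is therefore within 1 of $\bar\mu\,b^{\otimes k}$ for some $\bar\mu\ge R/200$. With probability at least $1/2$, a fresh $\xi'$ is not a training value, and then $Q_{\xi'}b^{\otimes k}=b^{\otimes k}$. Since $h\ge0$,
$$\mathbb Eh(x_{ave};\xi')\ge\frac78\cdot\frac12\cdot\frac\omega2\Big(\frac R{500}\Big)^2.$$

Let $x'$ have every clock at its right endpoint and all other coordinates zero. At $x'$, every term of $f$ other than the linear clock term vanishes, for every $y$, and the clock term is minimal. At $y'=0$, all of those other terms are nonnegative. Consequently,
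$$\Delta^w(z_{ave})\ge\mathbb EF(x_{ave},0)-\mathbb EF(x',y_{ave})\ge\mathbb Eh(x_{ave};\xi')=\Omega(R^2).\qquad∎$$
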